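# The Batch Complexity of Linearly Realizable Reinforcement Learning: Lower Bound and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

How many batches of queries does reinforcement learning (RL) need when action values are linear in $d$ known features? For discounted MDPs with exact feedback, Johnson, Pike-Burke and Rebeschini (2024) proved that a polynomial query budget requires $\Omega(\log\log d)$ batches, and asked whether that many suffice. We show that they do not, and we determine the whole trade-off between batches and queries. For every discount factor $\gamma\ge 1/2$ and every $K<d$, the optimal number of queries with $K$ batches is $\exp(\Theta(\Phi))$ up to a factor $O(d^3)$, where

$$\Phi=\Big(1-\gamma+\frac1K\Big)\,\gamma^{2K}\,d\,\log\Big(2+\frac1{(1-\gamma)K}\Big).$$

For fixed $\gamma$, a polynomial budget therefore needs $\frac{\log d-\log\log d}{2\log(1/\gamma)}+O(1)$ batches, and this number is attainable. The results cover both policy evaluation and best-policy identification.

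## 1 Introduction

When experiments run in parallel, the time taken by an RL algorithm depends mainly on how often it must stop and read its data before choosing new experiments. Huang et al. (2022) formalized this cost as deployment complexity. For finite-horizon linear MDPs they identified an *information frontier* between explored and unexplored layers. One deployment can advance the frontier by only a few layers, and a deployment that covers all directions of the next layer does advance it. With randomized policies, the resulting complexity is governed by the horizon.

The picture changes if only the action values are linear and the horizon is infinite. Zanette (2021) showed that a single batch may then need exponentially many queries, even with noiseless feedback. Johnson et al. (2024) showed that polynomially many queries require $\Omega(\log\log d)$ batches, while $d$ batches suffice for policy evaluation. They left open whether $O(\log\log d)$ batches are enough. We study two questions in their model:

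*Q1: How many queries are necessary when only $K$ batches are allowed?*

*Q2: Is there an algorithm that meets this limit, for control as well as evaluation?*

Our approach carries the frontier argument of Huang et al. over to a problem with no time layers. The frontier becomes the subspace of value functions that the data have not yet determined, and progress is measured by its dimension.

Our first contribution, in Section 3, answers Q1. We hide the value function at the end of a random chain of subspaces and prove that $\exp(\Omega(\Phi))$ queries are needed, even by randomized learners. For fixed $\gamma$, this improves the known lower bound on batches exponentially.

Our second contribution, in Section 4.1, answers Q2 for policy evaluation. In every MDP, one batch of at most $d^2$ queries reduces the dimension of the frontier from $D$ to at most $\gamma^2D$. A second query design converts a larger budget into a faster reduction. Together they evaluate a policy exactly with $O(d^3)\exp(O(\Phi))$ queries.

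Our third contribution, in Section 4.2, is that control costs no additional batch or query when all policies are realizable.

The table gives some consequences for a budget of $d^p$ queries, with $p\ge4$ fixed.

| Discount factor | Optimal number of batches |
|---|---|
| fixed $\gamma$ | $\dfrac{\log d-\log\log d}{2\log(1/\gamma)}+O(1)$ |
| $\gamma=1-d^{-a}$, $0<a<1$ | $\Theta(d^a\log d)$ |
| $\gamma=1-1/d$ | $\Theta(d\log\log d/\log d)$ |
| $\gamma=1-d^{-a}$, $a>1$ | $\Theta(d)$ |

### 1.1 Closely Related Works

The exact-feedback model is due to Zanette (2021), as is the device of cancelling a query's information through its successor's feature. Our hard instances use his two MDP templates. At $K=1$ our bounds recover the order of his exponent, $d\log\frac1{1-\gamma}$.

Johnson et al. (2024) introduced the multi-batch version and the idea of erasing information along subspaces in successive batches. They obtain the subspaces from packing theorems. To our knowledge, their $\Omega(\log\log d)$ bound is the best previous one. We draw the chain at random, as in the lower bounds of Huang et al. (2022) and, for parallel optimization, Nemirovski (1994).

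For upper bounds, Lattimore, Szepesvári and Weisz (2020) run rollouts from a G-optimal design. Spending one batch per rollout step gives $O(\log(d/\varepsilon)/(1-\gamma))$ batches per evaluated policy, and policy iteration repeats this cost. Their method tolerates noise. Ours uses exact feedback, has no dependence on $\varepsilon$, and is tight throughout the range of $\gamma$ and of the budget.

Weisz, György and Szepesvári (2023) discovered that finite-horizon MDPs in which all policies are realizable become linear MDPs after skipping states where actions do not matter. Tkachuk et al. (2024) applied this to offline RL. Our Lemma C.1 is an exact, discounted form of that observation.

For finite-horizon linear MDPs, the upper bounds of Huang et al. were strengthened by Qiao and Wang (2023) and Zhang et al. (2025). Those results require linear transitions.

## 2 Preliminaries

**Notation.** We write $\mathcal B$ for the Euclidean unit ball of $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. Logarithms are natural, and $c,C$ denote positive absolute constants. Throughout, $\gamma\in[1/2,1)$, which contains the range $\gamma>\sqrt{3/4}$ of Johnson et al. We set

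$$\beta=1-\gamma,\qquad \Phi=\Big(\beta+\frac1K\Big)\gamma^{2K}d\,\log\Big(2+\frac1{\beta K}\Big).$$

### 2.1 Discounted Reinforcement Learning

An MDP has states $s\in\mathcal S$, action sets $\mathcal A_s$, a start state $\bar s$, rewards $r(z)\in[-1,1]$ and transitions $p(\cdot\mid z)$, where $z=(s,a)$ is a state-action pair. Policies are deterministic and stationary. For bounded functions $g$ on states and $q$ on pairs, define

$$(Pg)(z)=\mathbb E_{s'\sim p(\cdot\mid z)}\,g(s'),\qquad q_\pi(s)=q(s,\pi(s)),\qquad P^\pi q=Pq_\pi .$$

The action-value function $Q^\pi$ is the unique bounded solution of $q=r+\gamma P^\pi q$. We put $V^\pi=(Q^\pi)_\pi$ and $V^*=\sup_\pi V^\pi$.

### 2.2 Linear Realizability Setting

The learner knows the states, the action sets and a feature map $\phi$ with values in $\mathcal B$. Let $\mathcal L=\{\langle\phi(\cdot),\theta\rangle:\theta\in\mathbb R^d\}$.

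**Assumption A (Target realizability).** The target policy $\pi$ satisfies $Q^\pi=\langle\phi,\theta\rangle$ for some $\theta\in\mathcal B$.

**Assumption B (All-policy realizability).** Every policy $\pi$ satisfies $Q^\pi=\langle\phi,\theta^\pi\rangle$ for some $\theta^\pi\in\mathcal B$.

### 2.3 The Multi-Batch Model

We follow Johnson et al. (2024). The learner submits $K$ batches of queries, each chosen using the answers to earlier batches. A query $z$ returns $r(z)$ and the distribution $p(\cdot\mid z)$. Computation is unrestricted.

A *policy-free* batch is any set of pairs. A *policy-induced* batch consists of the pairs reachable along rollouts whose start states, policies and lengths the learner chooses, and each such pair counts as a query. Rollouts of length one give policy-free queries.

In *policy evaluation* (PE), a query also returns the target policy's actions on the support of $p(\cdot\mid z)$. The whole target policy is revealed after the last batch. The learner succeeds if its output satisfies $\sup_a|\widehat Q(\bar s,a)-Q^\pi(\bar s,a)|<\varepsilon$. In *best-policy identification* (BPI), it succeeds if $V^*(\bar s)-V^{\widehat\pi}(\bar s)<\varepsilon$.

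We treat the three problems for which Johnson et al. prove their lower bound:

1. PE under Assumption A, with either type of query.
2. PE under Assumption B, with policy-free queries.
3. BPI under Assumption B, with policy-free queries.

For BPI we require each $p(\cdot\mid z)$ to have countable support. This includes all countable-state MDPs and all deterministic MDPs, and hence the earlier hard instances.

**Definition 2.1 (Query and batch complexity).** Fix one of these problems and any $\varepsilon\in(0,1]$. Let $n^*(d,K,\gamma)$ be the least $n$ such that, for every choice of spaces and features, some $K$-batch learner makes at most $n$ queries in total and succeeds with probability greater than $2/3$ on every instance. Let $K^*(d,n,\gamma)$ be the least $K$ with $n^*(d,K,\gamma)\le n$.

Johnson et al. use success threshold $1/2$. For deterministic learners the two conventions coincide.

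## 3 Lower Bound for Batch Complexity

**Theorem 3.1 (Lower bound).** For each of the three problems, every $\varepsilon\in(0,1]$ and every $1\le K<d$,

$$n^*(d,K,\gamma)\ge\tfrac13e^{c\Phi}.$$

The hard instances have deterministic transitions.

The proof is in Appendix A. We draw a random chain $\mathbb R^d=W_0\supset W_1\supset\dots\supset W_K$ and hide the parameter in $W_K$. A queried feature whose projection onto some $W_j$ has length at most $\gamma$ is answered with reward zero and a successor in $W_j$. Such an answer says nothing about the later subspaces.

A learner that knows $W_{k-1}$ can place all its queries there. But if $\dim W_k$ is slightly below $\gamma^2\dim W_{k-1}$, all those queries will probably have short projections onto $W_k$. The frontier then advances by only one subspace per batch.

**Remark 3.2 (Two actions).** For problems 2 and 3 and $d\ge3$, the bound $\frac16e^{c\Phi}$ holds with at most two actions per state at accuracy $\varepsilon=1/(6\sqrt d)$. Large action sets are therefore not needed to obstruct learners that are polynomial in $d$ and $1/\varepsilon$.

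## 4 Towards Optimal Batch Complexity

**The frontier as a subspace.** The lower bound suggests tracking the directions that remain unknown. For a policy $\sigma$ and a set $Z$ of queried pairs, define

$$N^\sigma(Z)=\{q\in\mathcal L:\ q(z)=\gamma(P^\sigma q)(z)\text{ for all }z\in Z\}.$$

The learner can compute this subspace from the feedback, whether $\sigma$ is the target policy or a policy of its own choice. Any two linear solutions of the Bellman equations on $Z$ differ by an element of $N^\sigma(Z)$. So $Q^\sigma$ is determined once $N^\sigma(Z)=\{0\}$. In each batch we choose queries that cover only the current frontier.

### 4.1 Batch-Efficient Policy Evaluation

**Algorithm 1: Layer-by-Layer Dimension Reduction**

**Input:** number of batches $K<d$ and failure probability $\delta$. The policy $\sigma$ is the target policy in PE and an arbitrary policy in BPI.

1. Set $J=\min\{K,\lceil1/\beta\rceil\}$, $D_0=\gamma^{2(K-J)}d$ and $t_i=D_0i^2/J^2$.
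2. Start from $Z=\emptyset$ and $N=\mathcal L$. After each batch, add its queries to $Z$ and set $N=N^\sigma(Z)$. Stop querying if $N=\{0\}$.
3. In each of the first $K-J$ batches, query the set given by Lemma 4.2.
4. For $i=J,J-1,\dots,2$: if $\dim N>t_{i-1}$, query the set given by Lemma 4.3, with $m=\lfloor t_{i-1}\rfloor+1$ and failure probability $\delta/d$.
5. In the last batch, query the set given by Lemma 4.4.
6. Return a function $q\in\mathcal L$ with $q=r+\gamma P^\sigma q$ on $Z$.

**Theorem 4.1 (Upper bound).** Suppose $Q^\sigma\in\mathcal L$ and $1\le K<d$. Algorithm 1 uses at most $K$ batches and at most $Cd^3\log(2/\delta)\,e^{C\Phi}$ policy-free queries. With probability at least $1-\delta$, it ends with $N^\sigma(Z)=\{0\}$ and returns $Q^\sigma$ exactly. The same conclusion can be reached deterministically with $d$ batches and $d^3$ queries.

The theorem rests on three lemmas, proved with it in Appendix B. In each lemma, $N\subseteq\mathcal L$ is a known subspace of dimension $D\ge1$, the set $Z'$ is chosen without further knowledge of the MDP, and $N'=N\cap N^\sigma(Z')$.

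**Lemma 4.2 (Dimension contraction).** There is a set $Z'$ of at most $D^2$ pairs for which $\dim N'\le\gamma^2D$.

This matches the rate of the lower bound. The next lemma describes what a larger batch can achieve.

**Lemma 4.3 (Accelerated reduction).** Let $1\le m\le D$ be an integer, $\ell=D-m$ and $\eta=\min\{1,\beta m/(4\ell)\}$, with $\eta=1$ if $\ell=0$. There is a random set $Z'$ of at most $D\lceil11\eta^{-\ell}\log(D/\delta)\rceil$ pairs for which $\dim N'<m$ with probability at least $1-\delta$.

**Lemma 4.4 (Last layer).** There is a set $Z'$ of at most $(7/\beta)^D$ pairs for which $N'=\{0\}$.

**Proof sketch.** For Lemma 4.2 we query the support of a G-optimal design for $N$. The sum of squares of an orthonormal basis of $N'$ has mean $\dim N'$ under the design and is at most $D$ everywhere. The Bellman equation lowers this bound to $\gamma^2D$ on the support.

For the other two lemmas, a query $z$ eliminates every $q$ with $|q(z)|>\gamma\|q\|_\infty$. Lemma 4.4 uses a net to eliminate all of $N\setminus\{0\}$. Lemma 4.3 queries near-maximizers of random Gaussian functions. With the right covariance, each such query cuts any fixed $m$-dimensional subspace with probability at least $\eta^\ell/11$.

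### 4.2 Batch-Efficient Best-Policy Identification

Policy iteration would appear to need a new run of Algorithm 1 for every policy. In fact one run is enough.

**Theorem 4.5 (One run suffices for control).** Suppose Assumption B holds and transitions have countable support. If $N^\sigma(Z)=\{0\}$ for one known policy $\sigma$, then the rewards and transitions on $Z$ determine $Q^\pi$ for every policy $\pi$. Hence the batch and query bounds of Theorem 4.1 hold for BPI at every accuracy $\varepsilon>0$.

The proof is in Appendix C. Combining the three theorems gives, for all three problems and all $1\le K<d$,

$$\tfrac13e^{c\Phi}\le n^*(d,K,\gamma)\le Cd^3e^{C\Phi}.\tag{1}$$

Appendix D inverts this relation.

**Corollary 4.6 (Optimal batch complexity).** Let $d$ be sufficiently large and $d^4\le n\le e^d$. With absolute implied constants,

$$K^*(d,n,\gamma)=\begin{cases}\dfrac{\log(\beta d/\log n)+O(1)}{2\log(1/\gamma)}&\text{if }\beta d\ge\log n,\\[3mm]\Theta\Big(\min\Big\{d,\ \dfrac d{\log n}\log\Big(2+\dfrac{\log n}{\beta d}\Big)\Big\}\Big)&\text{if }\beta d\le\log n.\end{cases}$$

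## 5 Conclusion and Future Work

We determined the trade-off between batches and queries for linearly realizable discounted RL with exact feedback. In particular, $O(\log\log d)$ batches do not suffice for a polynomial budget. Two questions remain.

**Sampled feedback.** Our lower bound also applies when queries return samples. Our upper bound solves linear systems exactly, so matching it under noise would require control of their conditioning.

**Computation.** The algorithms optimize over the whole feature set. We do not know which optimization oracles suffice to implement them efficiently.

## Appendix A: On the Lower Bound

### A.1 The Hard Instances

Fix integers $d=d_0>d_1>\dots>d_K\ge1$. Let $W_0=\mathbb R^d$, and let $W_k$ be a uniformly random $d_k$-dimensional subspace of $W_{k-1}$. Write $\Pi_k$ for the orthogonal projection onto $W_k$. Let $w$ be a uniformly random unit vector of $W_K$.

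Define $T:\mathcal B\to\mathcal B$ as follows. If $\|\Pi_jx\|\le\gamma$ for some $j\in\{1,\dots,K\}$, take the least such $j$ and set $T(x)=\Pi_jx/\gamma$. Otherwise set $T(x)=x$.

Both instances have states $\{\bar s\}\cup\mathcal B$, actions in $\mathcal B$, features $\phi(s,a)=a$, and rewards

$$r(s,a)=\langle a-\gamma T(a),w\rangle .$$

In the first case of the definition of $T$, the reward is zero because $w\in W_j$. In the second it is $\beta\langle a,w\rangle\in[-1,1]$.

**Instance for problem 1.** Every state has action set $\mathcal B$, and action $a$ leads to state $a$. The target policy is $\pi(x)=T(x)$, with $\pi(\bar s)=0$. The function $\langle a,w\rangle$ solves its Bellman equation, so Assumption A holds. The dynamics are deterministic and known, so a policy-induced batch is just a policy-free batch of the same size.

**Instance for problems 2 and 3.** Let $\mathcal A_{\bar s}=\mathcal B$ and $\mathcal A_x=\{x\}$ for $x\in\mathcal B$. Action $a$ leads to state $T(a)$. Every policy has $Q^\pi(s,a)=\langle a,w\rangle$, so Assumption B holds and $V^*(\bar s)=1$. For PE, the target policy has $\pi(\bar s)=0$.

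In both instances, a query with action $a$ reveals only $T(a)$ and its reward.

### A.2 The Frontier Advances One Subspace per Batch

Write $\mathrm{kl}(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

**Lemma A.1** (Dasgupta and Gupta, 2003, Lemma 2.2(b), restated). Let $x\in\mathbb R^D$ satisfy $\|x\|\le1$, and let $\Pi$ project onto a uniformly random $m$-dimensional subspace. If $0<m/D<v<1$, then

$$\mathbb P(\|\Pi x\|^2\ge v)\le\exp\big(-\tfrac D2\mathrm{kl}(m/D\,\|\,v)\big).$$

**Lemma A.2.** Suppose that for every $k$, every value of $W_{k-1}$ and every fixed $x\in\mathcal B$, we have $\mathbb P(\|\Pi_kx\|>\gamma\mid W_{k-1})\le\rho$. Then any $K$-batch learner with at most $n$ queries succeeds with probability at most $(1+n\rho)/2$ on the random instance.

*Proof.* Condition on the learner's internal randomness. Call batch $k$ *good* if each of its actions $a$ satisfies $\|\Pi_ka\|\le\gamma$. In a good batch all rewards are zero, and each $T(a)$ is determined by $a$ and $W_1,\dots,W_k$.

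By induction, the event that the first $k-1$ batches are good is determined by $W_1,\dots,W_{k-1}$. On that event, so are the $n_k$ queries of batch $k$. A union bound gives

$$\mathbb P(\text{some batch is not good})\le\rho\sum_k\mathbb E\big[n_k\mathbf 1\{\text{earlier batches are good}\}\big]\le n\rho .$$

Now fix a chain for which all batches are good. The transcript and the target policy do not depend on $w$, and the law of $w$ is symmetric. No output succeeds for both $w$ and $-w$. In PE, the two values at action $w$ are $1$ and $-1$. In BPI, the chosen action has value at most zero for one of the two signs. So the conditional success probability is at most $1/2$. ∎

### A.3 Proof of Theorem 3.1

By Lemma A.2, success probability above $2/3$ requires $n>1/(3\rho)$. In particular $n\ge1$. We choose the dimensions in two regimes.

**Case 1: $\beta K>10^{-3}$.** Put $b=1-\gamma^2\ge\beta$. Here $\Phi\le Cb\gamma^{2K}d$. If $b\gamma^{2K}d<4$, the claim follows from $n\ge1$ when $c$ is small enough. Otherwise set

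$$\alpha_k=\tfrac b4\gamma^{K-k},\qquad d_k=\lfloor\gamma^2(1-\alpha_k)d_{k-1}\rfloor .$$

Since $\sum_k\alpha_k\le(1+\gamma)/4\le1/2$,

$$d_k\ge\gamma^{2k}d\prod_{j\le k}(1-\alpha_j)-\sum_{j=0}^{k-1}\gamma^{2j}\ge\frac{\gamma^{2k}d}2-\frac1b\ge\frac{\gamma^{2k}d}4\ge1 .$$

For $u<v$, the quantity $\mathrm{kl}(u\|v)$ decreases in $u$ and satisfies

$$\mathrm{kl}(u\|v)=\int_u^v\frac{t-u}{t(1-t)}\,dt\ge\frac{(v-u)^2}{2v(1-u)} .$$

Take $v=\gamma^2$ and $u=\gamma^2(1-\alpha_k)$, so that $1-u\le5b/4$. This gives

$$\frac{d_{k-1}}2\,\mathrm{kl}\Big(\frac{d_k}{d_{k-1}}\,\Big\|\,\gamma^2\Big)\ge\frac{\gamma^2d_{k-1}\alpha_k^2}{5b}\ge\frac{b\gamma^{2K}d}{320}.$$

By Lemma A.1, we may take $\rho=e^{-c\Phi}$.

**Case 2: $\beta K\le10^{-3}$.** Let $\ell=\lceil d/K\rceil-1$ and $d_k=d-k\ell$. Since $K<d$, we have $\ell\ge d/(2K)$, and also $d_K\ge1$. For $u=d_k/d_{k-1}$,

$$1-u=\frac\ell{d_{k-1}}\ge\frac1{2K}>2\beta\ge1-\gamma^2 .$$

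Using $u\log(u/\gamma^2)\ge u\log u\ge u-1$, we obtain

$$\frac{d_{k-1}}2\,\mathrm{kl}(u\|\gamma^2)\ge\frac\ell2\Big(\log\frac{1-u}{2\beta}-1\Big)\ge\frac d{4K}\log\frac1{4e\beta K}\ge\frac d{8K}\log\Big(2+\frac1{\beta K}\Big)\ge\frac\Phi{16}.$$

Again we may take $\rho=e^{-c\Phi}$. ∎

*Proof of Remark 3.2.* In the second instance, restrict $\mathcal A_{\bar s}$ to $\{\pm e_1\}$. The sign argument still applies whenever $|w_1|\ge\varepsilon$. The vector $w$ is uniform on the sphere of $\mathbb R^d$, so $w_1$ has density at most $\sqrt{d/(2\pi)}$, and $\mathbb P(|w_1|<\varepsilon)\le1/6$. The success probability is at most $(1+n\rho+1/6)/2$, which forces $n>1/(6\rho)$. ∎

## Appendix B: Batch-Efficient Policy Evaluation

Given a basis of $N$, write its elements as $q_\theta(z)=\langle x(z),\theta\rangle$ with $\theta\in\mathbb R^D$. The vectors $x(z)$ are bounded and span $\mathbb R^D$. Since $|P^\sigma q|\le\|q\|_\infty$,

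$$|q(z)|>\gamma\|q\|_\infty\text{ for some }z\in Z'\quad\Longrightarrow\quad q\notin N'.\tag{2}$$

### B.1 Proof of Lemma 4.2

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). It states that every compact spanning set $X\subset\mathbb R^D$ carries a probability measure, supported on at most $D(D+1)/2$ points, whose second-moment matrix $\Sigma$ is invertible and satisfies $x^\top\Sigma^{-1}x\le D$ on $X$.

Choose $\kappa>1$ with $\lfloor\kappa\gamma^2D\rfloor=\lfloor\gamma^2D\rfloor$. Apply the theorem to the closure of $\{x(z)\}$, and move each support point to a sufficiently close $x(z)$. By continuity and Cauchy–Schwarz, the resulting measure $\mu$ on pairs satisfies

$$q(z)^2\le\kappa D\,\mathbb E_\mu q^2\qquad\text{for all }q\in N\text{ and all }z.$$

Let $Z'$ be its support. Let $q_1,\dots,q_m$ be a basis of $N'$ that is orthonormal in $L^2(\mu)$. At every pair $z$,

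$$\sum_iq_i(z)^2=\max_{\|a\|=1}\Big(\sum_ia_iq_i(z)\Big)^2\le\kappa D .$$

On $Z'$ we have $q_i=\gamma P^\sigma q_i$. Jensen's inequality therefore gives

$$m=\mathbb E_\mu\sum_iq_i^2=\gamma^2\,\mathbb E_\mu\sum_i(P^\sigma q_i)^2\le\gamma^2\,\mathbb E_\mu P^\sigma\Big(\sum_iq_i^2\Big)\le\kappa\gamma^2D .$$

Since $m$ is an integer, $m\le\gamma^2D$. ∎

### B.2 Proof of Lemma 4.3

Let $F(\theta)=\|q_\theta\|_\infty$, which is a norm on $\mathbb R^D$, and let $\xi$ be a standard Gaussian vector. The norm is Lipschitz and differentiable almost everywhere, so dominated convergence justifies the derivatives of expectations below. Wherever the gradient exists,

$$\langle\nabla F(\theta),\theta\rangle=F(\theta),\qquad\langle\nabla F(\theta),u\rangle\le F(u)\quad\text{for all }u .$$

**Step 1: Choice of basis.** We use the classical position that minimizes the mean norm (see Giannopoulos and Milman, 2000). The map $A\mapsto\mathbb EF(A\xi)$ is a norm on matrices, so it attains its minimum on the closed set $\{\det A=1\}$. Change the basis so that $A=I$ is a minimizer, and rescale so that $\mathbb EF(\xi)=1$.

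If $\operatorname{tr}B=0$, differentiating $\mathbb EF(e^{tB}\xi)$ at $t=0$ gives $\mathbb E\langle\nabla F(\xi),B\xi\rangle=0$. Taking $B=\Pi-(\ell/D)I$ yields

$$\mathbb E\langle\nabla F(\xi),\Pi\xi\rangle=\ell/D\tag{3}$$

for every orthogonal projection $\Pi$ of rank $\ell$.

**Step 2: The query distribution.** Let $X$ be the closure of $\{\pm x(z)\}$, so that $F(\theta)=\max_{x\in X}\langle x,\theta\rangle$. Any maximizer is a subgradient, so $\nabla F(\theta)\in X$ wherever it exists.

Fix a finite subset of $\{\pm x(z)\}$ that approximates $X$ within $\beta/2$ in the norm dual to $F$. Let $z(\xi)$ be the pair giving the first point of this subset within $\beta/2$ of $\nabla F(\xi)$. For every $u$,

$$\langle\nabla F(\xi),u\rangle>(1-\beta/2)F(u)\quad\Longrightarrow\quad|q_u(z(\xi))|>\gamma\|q_u\|_\infty.\tag{4}$$

The batch consists of independent copies of $z(\xi)$.

**Step 3: One query cuts a fixed subspace.** Fix an $m$-dimensional subspace $E\subseteq\mathbb R^D$, with orthogonal projection $\Pi_E$, and define

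$$A_E=\{\theta:\ \langle\nabla F(\theta),\Pi_E\theta\rangle>(1-\beta/2)F(\Pi_E\theta)\}.$$

We claim that $\mathbb P(\xi\in A_E)\ge\eta^\ell/11$.

Write $\xi=u+v$ with $u\in E$ and $v\in E^\perp$, and let $h(t)=\mathbb EF(u+tv)$. This function is convex and even. For $t>0$ the vector $u+tv$ has a density, so $h'(t)=\mathbb E\langle\nabla F(u+tv),v\rangle$. We have $h(1)=1$, and $h'(1)=\ell/D$ by (3). Convexity and evenness imply

$$h(\eta)\ge h(0)\ge1-\ell/D=m/D,\qquad h'(\eta)\le\ell/D .$$

Set $Y=\langle\nabla F(u+\eta v),u\rangle-(1-\beta/2)F(u)$. Since $\eta\ell\le\beta m/4$,

$$\mathbb EY=h(\eta)-\eta h'(\eta)-(1-\beta/2)h(0)\ge\frac\beta2h(0)-\frac{\eta\ell}D\ge\frac\beta4h(0).$$

Also $Y\le(\beta/2)F(u)$. By Cauchy–Schwarz,

$$\frac{h(0)}2\le\mathbb E\big[F(u)\mathbf 1\{Y>0\}\big]\le\sqrt{\mathbb EF(u)^2\;\mathbb P(Y>0)} .$$

Let $\Lambda$ be the Euclidean Lipschitz constant of $F$ on $E$. On $E$, the norm $F$ dominates the absolute value of a linear functional of Euclidean norm $\Lambda$, so $h(0)\ge\Lambda\sqrt{2/\pi}$. The Gaussian Poincaré inequality gives $\operatorname{Var}F(u)\le\Lambda^2$. Thus $\mathbb EF(u)^2\le(1+\pi/2)h(0)^2$, and

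$$\mathbb P(u+\eta v\in A_E)=\mathbb P(Y>0)\ge\frac1{4+2\pi}>\frac1{11}.$$

Because $\eta\le1$, the density of $u+\eta v$ is at most $\eta^{-\ell}$ times that of $\xi$. The claim follows.

**Step 4: The whole batch.** For the analysis, divide the batch into $D$ blocks of $\lceil11\eta^{-\ell}\log(D/\delta)\rceil$ queries and reveal them in order. Suppose the subspace surviving the earlier blocks has dimension at least $m$. Fix an $m$-dimensional subspace $E$ of it, which is independent of the next block.

By Step 3, that block contains some $\xi\in A_E$ except with probability $\delta/D$. By (4) and (2), the surviving dimension then drops by at least one. At most $\ell+1\le D$ drops are needed to fall below $m$, and a union bound finishes the proof. ∎

### B.3 Proof of Lemma 4.4

By the standard volume bound, the unit sphere of $(N,\|\cdot\|_\infty)$ has a $\beta/3$-net of size at most $(1+6/\beta)^D\le(7/\beta)^D$. For each net element $q'$, query a pair with $|q'(z)|>1-\beta/3$. Every unit vector $q\in N$ then satisfies $|q(z)|>1-2\beta/3>\gamma$ at some queried pair. By (2), $N'=\{0\}$. ∎

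### B.4 Proof of Theorem 4.1

**Correctness.** After the first $K-J$ batches, Lemma 4.2 gives $\dim N\le D_0=t_J$. By Lemma 4.3, the batch with index $i\ge2$ reduces the dimension from at most $t_i$ to at most $t_{i-1}$, except with probability $\delta/d$. The learner can detect a failed reduction, and we let it stop querying in that case. If none fails, Lemma 4.4 leaves $N=\{0\}$. Then $Q^\sigma$ is the unique solution in the last line of the algorithm.

**Number of queries.** Let $\psi(i)=i\log(2+1/(\beta i))$. This function is increasing, because its derivative is $\log(2+y)-y/(2+y)>0$ at $y=1/(\beta i)$.

Consider a batch with index $i\ge2$. Since $D\le t_i$ and $m>t_{i-1}$,

$$\ell\le t_i-t_{i-1}\le\frac{2D_0i}{J^2},\qquad\frac\ell m\le\frac{2i-1}{(i-1)^2}\le\frac6i .$$

Hence $1/\eta\le\max\{1,24/(\beta i)\}\le(2+1/(\beta i))^4$, and

$$\ell\log(1/\eta)\le8D_0\psi(i)/J^2\le8D_0\psi(J)/J^2 .$$

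In the last batch $D\le D_0/J^2$, so $D\log(7/\beta)\le4D_0\psi(1)/J^2$ obeys the same bound.

For $\gamma\ge1/2$ we have $\gamma^{1/\beta}\ge1/4$, and so $\gamma^{-2J}\le64$. Moreover $1/J\le\beta+1/K$. Therefore

$$\frac{D_0\psi(J)}{J^2}\le64\,\gamma^{2K}d\,\Big(\beta+\frac1K\Big)\log\Big(3+\frac1{\beta K}\Big)\le128\,\Phi .$$

Each batch thus has at most $\max\{d^2,\ d\lceil11e^{1024\Phi}\log(d^2/\delta)\rceil\}$ queries. There are fewer than $d$ batches, which gives the stated total.

Finally, Lemma 4.2 strictly reduces any positive dimension. Applying it at most $d$ times proves the last assertion. ∎

## Appendix C: Batch-Efficient Best-Policy Identification

Throughout this appendix, Assumption B holds and transitions have countable support. For a bounded function $g$ on states, define

$$G^\pi g=(I-\gamma P^\pi)^{-1}\gamma Pg .$$

This is the action value under $\pi$ of the auxiliary reward $g$, collected from the next state onward.

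If $u=(I-\gamma P^\pi)^{-1}f$ and $\tau$ is another policy, then $(I-\gamma P^\tau)u=f+\gamma P(u_\pi-u_\tau)$. Hence

$$u=(I-\gamma P^\tau)^{-1}f+G^\tau(u_\pi-u_\tau).\tag{5}$$

Let $R$ be the set of states $s$ at which $Q^\pi(s,\cdot)$ is nonconstant for some policy $\pi$.

### C.1 Auxiliary Lemmas

**Lemma C.1.** For every policy $\sigma$ and every bounded $g$ supported on $R$, we have $G^\sigma g\in\mathcal L$.

*Proof.* **Step 1.** We show that if $Q^\pi(y,\cdot)$ is nonconstant, then $G^\pi\mathbf 1_y\in\mathcal L$. Choose $a$ with $Q^\pi(y,a)\ne Q^\pi(y,\pi(y))$. Let $\pi'$ play $a$ at $y$ and follow $\pi$ elsewhere. By (5),

$$Q^{\pi'}-Q^\pi=\alpha\,G^\pi\mathbf 1_y,\qquad\alpha=Q^{\pi'}(y,a)-Q^{\pi'}(y,\pi(y)).$$

If $\alpha=0$, then $Q^{\pi'}=Q^\pi$, and the formula for $\alpha$ contradicts the choice of $a$. So $\alpha\ne0$, and Assumption B gives the claim.

**Step 2.** Let $U=\{y:G^\sigma\mathbf 1_y\in\mathcal L\}$. We show that $G^\sigma g\in\mathcal L$ for every bounded $g$ supported on $U$. Only countably many states are reachable under $\sigma$ from any pair $z$, so

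$$G^\sigma g(z)=\sum_{y\in U}g(y)\,G^\sigma\mathbf 1_y(z),$$

with absolute convergence. Thus $G^\sigma g$ is the pointwise limit of the net of finite partial sums. These lie in $\mathcal L$, which is finite-dimensional and hence closed in the topology of pointwise convergence.

**Step 3.** It remains to show that $R\subseteq U$. Given $\pi$, let $\tau$ follow $\pi$ on $U$ and $\sigma$ elsewhere. Suppose $Q^\tau(y,\cdot)$ is nonconstant. By Step 1, $G^\tau\mathbf 1_y\in\mathcal L$. By (5), $G^\tau\mathbf 1_y-G^\sigma\mathbf 1_y=G^\sigma g$ for a bounded $g$ supported on $U$. Step 2 then gives $y\in U$.

So $Q^\tau$ does not depend on the action outside $U$. Since $\tau=\pi$ on $U$, it follows that $Q^\tau$ solves the Bellman equation of $\pi$. Hence $Q^\pi=Q^\tau$, and $Q^\pi$ does not depend on the action outside $U$. As $\pi$ was arbitrary, $R\subseteq U$. ∎

**Lemma C.2.** If $N^\sigma(Z)=\{0\}$ and $\pi=\sigma$ outside $R$, then $N^\pi(Z)=\{0\}$.

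*Proof.* Let $q\in N^\pi(Z)$ and $g=q_\pi-q_\sigma$. Then $g$ is supported on $R$, so $q-G^\sigma g\in\mathcal L$ by Lemma C.1. At every pair,

$$(I-\gamma P^\sigma)(q-G^\sigma g)=q-\gamma Pq_\sigma-\gamma Pg=(I-\gamma P^\pi)q .$$

The right side vanishes on $Z$, so $q-G^\sigma g\in N^\sigma(Z)=\{0\}$. The identity now shows that $(I-\gamma P^\pi)q=0$ everywhere. Therefore $q=0$. ∎

### C.2 Proof of Theorem 4.5

The learner does not know $R$, but it can discover enough of it without new queries. Fix a policy $\pi$ and put $\pi_0=\sigma$, whose action values are determined by the data.

Suppose $Q^{\pi_0},\dots,Q^{\pi_j}$ are known. Let $U_j\subseteq R$ be the set of states where at least one of them depends on the action. Let $\pi_{j+1}$ follow $\pi$ on $U_j$ and $\sigma$ elsewhere. By Lemma C.2, $Q^{\pi_{j+1}}$ is the unique $q\in\mathcal L$ satisfying

$$q=r+\gamma P^{\pi_{j+1}}q\quad\text{on }Z .$$

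The learner knows all coefficients of this system.

Since $\dim\mathcal L\le d$, for some $j\le d$ the function $Q^{\pi_{j+1}}$ lies in the span of its predecessors. It then does not depend on the action outside $U_j$, while $\pi_{j+1}=\pi$ on $U_j$. So it solves the Bellman equation of $\pi$ and equals $Q^\pi$.

The data therefore determine $V^\pi(\bar s)$ for every $\pi$. The learner outputs any policy whose value exceeds the supremum minus $\varepsilon$. ∎

## Appendix D: Proof of Corollary 4.6

Let $L=\log n$ and $\lambda=2\log(1/\gamma)$, so that $2\beta\le\lambda\le3\beta$. Theorems 4.1 and 4.5 give $K^*\le d$. By (1) and $n\ge d^4$, there are absolute constants $c_1,C_1>0$ such that, for $K<d$, the budget suffices if $\Phi\le c_1L$ and does not suffice if $\Phi\ge C_1L$.

**Case $\beta d\ge L$.** If $K^*<d$, then $\beta de^{-\lambda K^*}\log2\le\Phi<C_1L$, so

$$\lambda K^*\ge\log(\beta d/L)-O(1).$$

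This also holds if $K^*=d$, since $\lambda d\ge2\beta d$.

Conversely, take $K=\lceil(\log(\beta d/L)+A)/\lambda\rceil$ for a constant $A\ge3$. Then $\beta K\ge1$, so $\Phi\le2e^{-A}L\log3$, which is at most $c_1L$ for large $A$. Hence $K^*\le K$. The rounding is absorbed by the $O(1)$ term because $\lambda<2$.

**Case $\beta d\le L$.** Put $x=L/(\beta d)\ge1$ and write $K=yd/L$. Then $\beta K=y/x$ and

$$\frac\Phi L=\frac{(1+\beta K)e^{-\lambda K}}y\,\log\Big(2+\frac xy\Big).$$

The factor $(1+\beta K)e^{-\lambda K}$ is at most one. If $y\ge A\log(2+x)$ with $A\ge1$, then $\Phi\le L/A$. Taking $A$ large proves the upper bound. Rounding costs only a constant factor because $L\le d$.

If $y\le a\log(2+x)$ with $a\le1/2$, then $\beta K\le1$, so that factor is at least $e^{-3}$. Also

$$2+\frac xy\ge2+\frac x{\log(2+x)}\ge\sqrt{2+x}.$$

Hence $\Phi\ge e^{-3}L/(2a)$, which exceeds $C_1L$ for small $a$. So either $K^*=d$ or $K^*>a(d/L)\log(2+x)$. ∎
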